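# How Fast Can a Reinforcement Learning Agent Discover Unknown Unknowns?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is placed in a world with infinitely many states and is aware of only one of them. How long does she need to find every state within her reach, learn the way to it, and be sure that no unknown unknown within reach remains? This is the autonomous exploration problem of Lim and Auer (2012), and we determine its sample complexity up to logarithmic factors. Our algorithm, *validate-and-discard exploration with growing awareness* (VDE-GA), checks every value function against held-out transitions and throws away any block of data that fails the check.

We prove that (1) the agent finds all states that are incrementally reachable within $L$ expected steps, with a $(1+\epsilon)$-optimal route to each, after $\tilde O(LSA/\epsilon^2)$ steps, where $A$ is the number of actions and $S$ counts only the states incrementally reachable within $(1+\epsilon)L$ steps; and (2) this cost is minimax optimal for every $\epsilon\in(0,1]$. The bound has no branching factor, no additive burn-in term and no identifiability assumption, and the algorithm runs in polynomial time. For episodic problems, we obtain a regret bound in infinite worlds without a homeland condition, and minimax optimal reward-agnostic exploration at every accuracy.

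## 1 Introduction

The theory of tabular reinforcement learning usually gives the agent a list of all states. Zhu, de Carvalho, Yang and He [18] take this list away. Their agent keeps value functions on an *aware domain*, which grows whenever she meets an *unknown unknown*, a state whose existence she had not suspected. Their aim is to show that such states can be discovered quickly and cheaply. Their regret bound, however, depends on the size of the whole state space. It also needs a *homeland condition*, under which unseen states are no better than the average known state. The bound is therefore silent when the world is far larger than anything the agent can visit.

Consider now a world that is infinite. The agent cannot discover all of it, so her cost should be measured against the part within her reach. Lim and Auer [10] gave this part a precise meaning: a state is discoverable if it can be reached in $L$ expected steps through states discovered earlier. Cai, Ma and Du [2] proved that learning $S$ such states to relative accuracy $\epsilon$ takes $\Omega(LSA/\epsilon^2)$ steps. To our knowledge, no earlier algorithm attains this bound in general. The closest results lose a factor that can be as large as $S$, or pay for a possibly exponentially larger set, or assume that no state lies near the boundary of the discoverable set [2, 3]. They also have additive terms quadratic in the number of states.

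The obstacle is statistical dependence. The agent uses her data to decide which states to explore and which value functions to compute, and then needs the same data to be accurate on those functions. A union bound over all functions costs a factor $S$. So does collecting new data whenever the domain grows.

This paper designs *validate-and-discard exploration with growing awareness* (VDE-GA), which avoids both costs. The data of each state-action pair are kept in blocks, and each block has a held-out twin. A block that disagrees with its twin is discarded and collected again. The twin stays trustworthy because its only influence is to end the life of its own block. Discards are few because, once the order of events is fixed, a discarded block plays no part in any later failure.

We prove that VDE-GA needs
$$
O\!\left(\frac{LSA}{\epsilon^2}\,\log\frac{2L}{\epsilon}\,\log\frac{2LSA}{\epsilon\delta}\right)
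$$
steps with probability $1-\delta$, in every countable world with a reset action. The lower bound holds even for an agent who is told the state space. In the minimax sense, unawareness therefore costs at most logarithmic factors.

## 2 Related Works

**Awareness and unknown state spaces.** Growing awareness is studied in decision theory under the name of reverse Bayesianism [8]. Halpern et al. [7] consider agents who are unaware of some actions, and Zhu et al. [18] agents who are unaware of some states. State-free reinforcement learning [4] gives regret bounds in terms of the number of reachable states. We allow that number to be infinite.

**Autonomous exploration.** The problem and its first algorithm, UcbExplore, are due to Lim and Auer [10]. DisCo [15] improves the dependence on $\epsilon$ and finds near-shortest routes. VALAE [2] obtains the optimal dependence on $L$ in the leading term, but counts the states within distance $2L$. The closest work is LAE [3], which handles countably infinite worlds. Its leading term contains a branching factor unless an identifiability assumption holds.

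**Burn-in and reward-agnostic exploration.** Zhang et al. [17] remove the burn-in cost from regret minimisation when transitions depend on the time step. For stationary transitions, additive terms quadratic in the number of states remain in recent bounds such as [16]. Li et al. [9] give minimax optimal reward-agnostic exploration when the error is small enough, and Ridel and Cohen [14] relax that restriction.

**Borrowed techniques.** The exploration bonus of order $1/n$ is from Ménard et al. [12]. Fresh blocks of doubling size, and a union bound over the order in which they are completed, are from [17]. Replacing one transition estimate by a scalar is the leave-one-out argument of Agarwal et al. [1]. Reusing a holdout through pass-or-fail answers is an idea from adaptive data analysis [6]. Our bound on discards is modelled on the resampling argument of Moser and Tardos [13].

## 3 Notations and Preliminaries

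**World.** A world is a tuple $(\mathcal S,\mathcal A,P,s_0)$ with a countable state space $\mathcal S$ and $A=|\mathcal A|\ge2$ actions. Using the pair $x=(s,a)$ takes one step and leads to a state drawn from $P_x$. One action, RESET, leads to $s_0$ from every state. The agent follows a single trajectory from $s_0$. She knows $\mathcal A$ and recognises states she has seen, but knows nothing else about $\mathcal S$ or $P$. For a function $f$, we write $P_xf$ and $\sigma_x(f)$ for its mean and standard deviation under $P_x$.

**Hitting times.** A policy is *confined* to $K\subseteq\mathcal S$ if it plays RESET at every state outside $K$. Let $\tau^\pi(g)$ be the expected number of steps that $\pi$ takes from $s_0$ to $g$. Let $\tau_K(g)$ be its infimum over all policies confined to $K$, including history-dependent ones. Enlarging $K$ cannot increase $\tau_K(g)$.

**Episodic Markov decision process (EMDP).** An EMDP has horizon $H$, a fixed initial state $s_1$, and transitions and rewards that depend on the time step. Rewards lie in $[0,1]$, and the state space may be countably infinite. We call $z=(h,s)$ a *position*, and put $z_1=(1,s_1)$. The value of a policy is $V^\pi$. For a set $K$ of positions, $V_K^*$ is the largest expected reward that can be collected before first leaving $K$.

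Throughout, $L\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. The notation $\tilde O$ hides logarithms of the displayed parameters and of $1/\delta$.

## 4 Growing Awareness in an Infinite Environment

### 4.1 Mathematically Grounding Discovery

**An example of a rover.** A rover lands on an unmapped planet and can always be recalled to her base. Some manoeuvres take her reliably to new places. Others scatter her over a desert in which she never sees the same spot twice. She should map the former without wasting her life on the latter, and she is not told which is which.

**Definition 1 (discoverable domain [10]).** A state $g$ belongs to $\mathcal S_L^\to$ if there are states $g_0=s_0,g_1,\dots,g_k=g$ such that $\tau_{\{g_0,\dots,g_{i-1}\}}(g_i)\le L$ for $1\le i\le k$.

Two facts follow from the monotonicity of $\tau_K$.

- **(D1)** If $K\subseteq\mathcal S_L^\to$ is finite and $\tau_K(g)\le L$, then $g\in\mathcal S_L^\to$. To see this, concatenate the sequences of the states in $K$.
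- **(D2)** If $s_0\in K$ and $\tau_K(g)>L$ for all $g\notin K$, then $\mathcal S_L^\to\subseteq K$. Otherwise, the first term of a sequence outside $K$ gives a contradiction.

The set $\mathcal S_L^\to$ is finite. Indeed, uniformly random play visits each of its states within $m=\lceil4L\rceil$ steps with probability at least $A^{-m}/2$.

**Definition 2 (chart).** An $(L,\epsilon)$-chart is a set $K$, together with a deterministic stationary policy $\pi_g$ confined to $K$ for each $g\in K$, such that
$$
\mathcal S_L^\to\subseteq K\subseteq\mathcal S_{(1+\epsilon)L}^\to,
\qquad
\tau^{\pi_g}(g)\le(1+\epsilon)\min\{L,\tau_K(g)\}.
$$

**Remark 1.** A chart meets the original objective of [10], the additive near-optimality of [15], and the multiplicative near-optimality of [3].

### 4.2 Planning on a Growing Domain

VDE-GA runs in phases with capacities $N=2,4,8,\dots$, and each phase starts afresh. For a sufficiently large absolute constant $C$, set
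$$
\kappa=\frac{\epsilon}{40},\qquad B=4L,\qquad \rho=\frac{\kappa^2}{L},\qquad J=\lceil\log_2(4/\rho)\rceil,\qquad M=NAJ,
$$
$$
Z=\frac{LNA}{\epsilon\delta},\qquad \iota=\lceil C\log Z\rceil,\qquad \beta=2000\iota,\qquad n_j=2^j\beta .
$$

**Blocks.** The agent maintains a set $K$ of at most $N$ states. A pair $(s,a)$ is *ordinary* if $s\in K$ and $a\ne\mathrm{RESET}$. It is *allowed* if it is ordinary or $a=\mathrm{RESET}$.

Each ordinary pair $x$ owns a stack of blocks. The height $j(x)\in\{0,\dots,J\}$ of the stack is the *level* of $x$. The block at height $j$ has a *training list* and a *validation list*, each with $n_j$ observed successors of $x$. A pair of level less than $J$ also has an *open block*, in which new observations accumulate.

**The model.** For an ordinary pair, put $b(x)=2^{-j(x)}$, and let $\hat P_x$ be the empirical distribution of the training list of its top block. At level $0$, let $\hat P_x$ be the point mass at $s_0$. For RESET pairs, put $b(x)=0$ and $\hat P_x=P_x$. A *candidate* is a state outside $K$ that occurs at least twice in the training list of some top block.

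**Value functions.** All value functions solve an equation of the form
$$
f(s)=\max\Big\{0,\ \max_{x=(s,a)\text{ allowed}}\big[r_x+(1-r_x)\hat P_xf-c\big]\Big\},\qquad s\in\mathcal S. \tag{1}
$$

- The *exploration value* $W$ solves (1) with $r_x=b(x)$ and $c=\rho$.
- The *goal value* $F_g$ solves (1) with $r_x=0$ and $c=1/B$, except that the equation at $g$ is replaced by $F_g(g)=1$.

Each has a unique solution in $[0,1]^{\mathcal S}$ (Lemma 1). The estimated hitting time of $g$ is $\hat\tau(g)=B(1-F_g(s_0))$.

A state is *safe* if $W(s)\le1/4$. The policy $\pi_g$ plays a maximising action for $F_g$ at safe states, and RESET elsewhere.

### 4.3 Validating and Discarding Data

Let $x$ be an ordinary pair of positive level, and put $\alpha=\sqrt{b(x)/500}$. Write $\hat P'_xf$ and $\hat\sigma'_x(f)$ for the sample mean and sample standard deviation of $f$ on the validation list of its top block. The block *passes* on $f$ if
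$$
|\hat P_xf-\hat P'_xf|\le2\alpha\,\hat\sigma'_x(f)+7\alpha^2. \tag{2}
$$

To *discard* a top block is to remove it permanently from its stack. To *promote* an open block of a level-$j$ pair is to keep the first $n_{j+1}$ entries of each list and push the block onto the stack. After either operation, any remaining open block of that pair is deleted, and an empty one is opened if the level is less than $J$.

### 4.4 Learning an Agent with Growing Awareness

One phase of VDE-GA proceeds as follows. Ties are broken without looking at validation lists.

**(0) Initialisation.** Set $K=\{s_0\}$. Whenever a state enters $K$, each of its ordinary pairs starts at level $0$ with an empty open block.

**(1) Planning.** Compute $W$, and compute $F_g$ for every $g\in K$ and every candidate $g$. These are the *planned functions*.

**(2) Validation.** If some top block fails on a planned function, discard the failing block that was opened first, and go to (1).

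**(3) Exploration.** If $W(s_0)\le\rho$, go to (4). Otherwise run two *excursions*.

An excursion starts at $s_0$ and plays maximising actions for $W$. It adds up $b(x)$ over its uses of ordinary pairs of level less than $J$. Once this sum is at least $1$, it plays RESET and ends.

The transitions of the first excursion are appended to the training lists of the corresponding open blocks, and those of the second to the validation lists. Then every open block whose training list has at least $2n_{j(x)+1}$ entries is promoted. Go to (1).

**(4) Growing the domain.** If some candidate has $\hat\tau(g)\le(1+5\kappa)L$, *admit* one such candidate to $K$ and go to (1). Otherwise stop and output $K$ and the policies $\pi_g$.

If an admission would make $|K|>N$, the phase ends and the next one begins. The algorithm aborts at the $M$-th discard of a phase, or if a validation list is too short at a promotion.

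## 5 Theoretical Analysis

### 5.1 The Optimal Cost of Discovering Unknown Unknowns

**Theorem 1.** Fix any world, and let $S=|\mathcal S^\to_{(1+\epsilon)L}|$, which the agent does not know. With probability at least $1-\delta$, VDE-GA outputs an $(L,\epsilon)$-chart after
$$
O\!\left(\frac{LSA}{\epsilon^2}\,\log\frac{2L}{\epsilon}\,\log\frac{2LSA}{\epsilon\delta}\right)
$$
steps. The implied constant is absolute.

The order $LSA/\epsilon^2$ of the next bound is due to Cai et al. [2]. Appendix E gives a short proof in our notation.

**Theorem 2.** Let $A\ge3$, $L\ge4$, $8\le S\le(A-1)^{\lfloor L/2\rfloor}$ and $\delta\le1/4$. Suppose that in every world with at most $S$ states, with probability at least $1-\delta$, an algorithm stops within $n$ steps and outputs $K\supseteq\mathcal S_L^\to$ with policies satisfying $\tau^{\pi_g}(g)\le(1+\epsilon)L$ for all $g\in K$. Then
$$
n\ge\frac{LSA\log(1/\delta)}{2000\,\epsilon^2},
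$$
even if the algorithm is told the state space.

**Remark 2.** The transitions among $S$ states have about $S^2A$ parameters. When $S$ is much larger than $L/\epsilon^2$, the agent finishes with far fewer observations than parameters.

Zhu et al. [18] introduce the *aware moment* of a state. We measure it in steps, as the time $t(g)$ of the first visit to $g$.

**Corollary 1.** There is an agent, not given $L$, such that with probability at least $1-\delta$,
$$
t(g)\le\tilde O\big(LA\,|\mathcal S^\to_{4L}|\big)\qquad\text{for all }L\ge1\text{ and all }g\in\mathcal S_L^\to .
$$
Every state that can be reached with positive probability belongs to some $\mathcal S_L^\to$.

**Comparison with existing methods.** Table 1 lists leading terms, without logarithms. The branching factor $\Gamma$ can be of order $S$, and $|\mathcal S_{2L}^\to|$ can be exponentially larger than $S$. The bounds of DisCo, VALAE and LAE have further additive terms that are quadratic in the number of states. Our entry is the whole bound.

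*Table 1: Comparisons with the state of the art.*

| Algorithm | Steps | Extra requirement |
|---|---|---|
| UcbExplore (as stated in [10]) | $L^3SA/\epsilon^3$ | |
| DisCo [15] | $L^3\Gamma SA/\epsilon^2$ | finite world |
| VALAE [2] | $L\lvert\mathcal S_{2L}^\to\rvert A/\epsilon^2$ | finite world |
| LAE [3] | $L\Gamma SA/\epsilon^2$ | |
| LAE [3] | $LSA/\epsilon^2$ | identifiability |
| **VDE-GA** | $LSA/\epsilon^2$ | |
| Lower bound [2] | $LSA/\epsilon^2$ | |

**Proof sketch.** The proof of Theorem 1, in Appendices A–D, has five steps.

*Step 1: Validation lists stay accurate.* Until a block is discarded, the run is the same as if that block were never tested. Its validation list is independent of the latter run.

*Step 2: Discards are few.* For a fixed order of events, the probabilities of successive discards multiply. Their product is small enough to absorb a union bound over all orders.

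*Step 3: Exploration is short.* An excursion takes $O(1/\rho)$ expected steps, and a phase has $\tilde O(NA)$ excursions.

*Step 4: A small exploration value is a certificate.* When $W(s_0)\le\rho$, a concave function of $W$ limits the use of poorly sampled pairs by every confined policy.

*Step 5: Hitting times are accurate.* The certificate and a quadratic correction turn $F_g$ into upper and lower bounds on true hitting times. The certificate also rules out the states that the agent has never seen.

### 5.2 Consequences for Episodic Learning

**Oracle agent.** In an unrestricted world, no uniform sublinear regret bound is possible against an oracle who knows everything. The first move might lead to one of far more than $T$ equally likely states, each with its own rewarding action. We therefore use an oracle who knows the whole discoverable domain.

Let $p_K(z)$ be the largest probability of arriving at position $z$ with all earlier positions in $K$. For $\eta\in(0,1]$, define $\mathcal D_\eta$ as in Definition 1, starting from $z_1$ and replacing the condition $\tau_K(g)\le L$ by $p_K(z)\ge\eta$.

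**Theorem 3.** Consider any EMDP with a countable state space.

(a) Let $S$ be the number of states that occur in $\mathcal D_{\eta/2}$. There is an agent, given $\eta$ but no information about the state space, whose policies satisfy, with probability at least $1-\delta$,
$$
\sum_{t=1}^T\big(V^*_{\mathcal D_\eta}-V^{\pi^t}\big)\le\tilde O\Big(\sqrt{H^3SAT}+\frac{H^2SA}{\eta}\Big).
$$

(b) Let $K\ni z_1$ be a given finite set of positions. There is an agent who explores without seeing rewards and has the following guarantee. For each fixed reward function, revealed after exploration, with probability at least $1-\delta$ she uses $\tilde O((|K|+H)A/\epsilon^2)$ episodes and returns a policy with $V^\pi\ge V_K^*-\epsilon H$.

**Remark 3.** Part (a) assumes nothing about the values of unseen states. In a finite EMDP with $\eta$ small enough, $\mathcal D_\eta$ contains every reachable position, and our oracle is that of [18].

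**Remark 4.** In a finite EMDP with $S$ states, take all positions in part (b). Absolute error $e$ then costs $\tilde O(H^3SA/e^2)$ episodes for every $e\in(0,H]$. This is the order of the lower bound for a single reward function [5], and it removes the restriction on the error in [9, 14]. Replacing $\delta$ by $\delta/R$ handles $R$ reward functions at once.

### 5.3 Computational Complexity and Space Complexity

**Theorem 4.** On the event of Theorem 1, VDE-GA uses time and space polynomial in $L$, $S$, $A$, $1/\epsilon$ and $\log(1/\delta)$, counting the name of a state as one word.

The reason is that (1) treats all states outside $K\cup\{g\}$ alike. The proof is in Appendix D.

## 6 Conclusion

Charting the discoverable part of an infinite world costs $\tilde\Theta(LSA/\epsilon^2)$ steps in the worst case, at every accuracy. Neither the size of the rest of the world nor the agent's unawareness of it changes this rate.

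**Applicability.** As in earlier work on autonomous exploration, the agent must be able to reset and to recognise states. A logarithmic gap remains between Theorems 1 and 2, and we have not optimised the constants or the running time.

## References

[1] A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

[2] H. Cai, T. Ma, and S. S. Du. Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. *ICML*, 2022.

[3] L. Chen, A. Tirinzoni, A. Lazaric, and M. Pirotta. Layered state discovery for incremental autonomous exploration. *ICML*, 2023.

[4] M. Chen, A. Pacchiano, and X. Zhang. State-free reinforcement learning. arXiv:2409.18439, 2024.

[5] O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

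[6] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[7] J. Y. Halpern, N. Rong, and A. Saxena. MDPs with unawareness. *UAI*, 2010.

[8] E. Karni and M.-L. Vierø. "Reverse Bayesianism": A choice-based theory of growing awareness. *American Economic Review*, 103(7), 2013.

[9] G. Li, Y. Yan, Y. Chen, and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. *COLT*, 2024.

[10] S. H. Lim and P. Auer. Autonomous exploration for navigating in MDPs. *COLT*, 2012.

[11] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[12] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

[13] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

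[14] O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. Preprint, 2026.

[15] J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. Improved sample complexity for incremental autonomous exploration in MDPs. *NeurIPS*, 2020.

[16] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[17] Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024. arXiv:2307.13586.

[18] J. Zhu, M. de Carvalho, Z. Yang, and F. He. When a reinforcement learning agent encounters unknown unknowns. arXiv:2505.13188, 2025.

## Appendix A. Additional Notations and Preliminaries

Appendices A–C concern one phase.

**Lemma 1.** The equations for $W$ and $F_g$ have unique solutions in $[0,1]^{\mathcal S}$. This remains true if, for one pair $x$, the term $\hat P_xf$ is replaced by a constant $u\in[0,1]$. The resulting solutions $f^u$ satisfy $\|f^u-f^{u'}\|_\infty\le|u-u'|$, and the original solution $f$ equals $f^u$ for $u=\hat P_xf$.

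*Proof.* The right-hand side of (1) is a monotone map of $[0,1]^{\mathcal S}$ into itself, so it has a fixed point by the Knaster–Tarski theorem.

Let $f,f'$ be solutions for $u,u'$. Fix $t>0$, and put $d=(1+t)f-f'$ and $\Delta=\sup_sd(s)$. If $f(s)=0$, or $s$ is the goal, or the maximum for $f(s)$ is attained at $x$, then $d(s)\le t+|u-u'|$. If the maximum is attained at another pair $y$, then
$$
d(s)\le r_yt+(1-r_y)\Delta-tc\le\max\{t,\Delta\}-tc .
$$
Since $c>0$, these inequalities force $\Delta\le t+|u-u'|$. Let $t\to0$ and exchange $f$ and $f'$ to get the Lipschitz bound and uniqueness. The same argument with no replaced pair gives uniqueness for the original equation. The last claim follows from uniqueness. ∎

**The log.** The *log* of a run is its sequence of events "promote $x$", "discard $x$" and "admit $g$". Number the blocks in the order of opening. A prefix of the log determines $K$, all levels, and the number and length of each top block. Together with the training lists, it determines the model.

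**Lemma 2.** A phase has at most $3M$ log entries, opens at most $4M$ blocks, and completes at most $40M\beta$ excursions. Each model has at most $NAn_J$ planned functions.

*Proof.* There are at most $N$ admissions and $M$ discards. Promotions exceed discards by at most $N(A-1)J$. This gives at most $3M$ entries. A block is opened only for a new pair or after a promotion or discard, so at most $4M$ are opened.

Give each training entry recorded at level $j$ the weight $2^{-j}$. A completed training excursion records weight at least $1$, and at most $1$ in any single block. An open block is promoted once its weight reaches $4\beta$, so it receives weight at most $5\beta$. Hence there are at most $20M\beta$ completed training excursions, and at most as many validation excursions.

Finally, there are at most $N(A-1)n_J/2$ candidates. ∎

**The probability space.** Choose maps $G(x,\cdot)$ that send a uniform variable on $[0,1]$ to a state with law $P_x$. For each block number $k$, take two infinite rows $\xi_k,\xi'_k$ of independent uniform variables. If block $k$ belongs to $x$, its $i$-th training transition is $G(x,\xi_{k,i})$, and its $i$-th validation transition is $G(x,\xi'_{k,i})$. Pairs of level $J$ use two further rows, one for each kind of excursion. Every transition reads a fresh variable, so the run has the correct law.

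**The ideal run.** The *ideal run* omits the validation excursions and reads each validation list directly from $\xi'_k$ at promotion. Validation excursions affect the real run only through these lists, or by aborting it, or by never ending. Hence the real sequence of models and tests is an initial segment of the ideal one.

The pair and intended length of block $k$ are fixed when it is opened. They are therefore independent of $\xi_k$ and $\xi'_k$.

## Appendix B. Concentration Events

We use two standard inequalities.

**Lemma 3 ([11, Theorems 3 and 10]).** Take $n\ge2$ independent copies of a $[0,1]$-valued variable with mean $m$ and standard deviation $\sigma$. Let $\hat m$ be their mean and $\hat\sigma^2$ their unbiased sample variance. With probability at least $1-4e^{-\iota}$,
$$
|\hat m-m|\le\sigma\sqrt{2\iota/n}+\frac{\iota}{3n},\qquad|\hat\sigma-\sigma|\le\sqrt{\frac{2\iota}{n-1}}.
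$$

For a block of height $j$, the constant in (2) satisfies $\alpha^2=4\iota/n_j$. Call a list of successors of $x$ *accurate for $f$* if the sample mean $\hat m$ and sample standard deviation $\hat\sigma$ of $f$ on it satisfy
$$
|\hat m-P_xf|\le\alpha\sigma_x(f)+\alpha^2,\qquad|\hat\sigma-\sigma_x(f)|\le\alpha .
$$
By Lemma 3, for any $f\in[0,1]^{\mathcal S}$ independent of the list, this fails with probability at most $4e^{-\iota}$. Put
$$
q=\frac1{8ZMn_J^2},\qquad Q=\frac{2NA}{q},\qquad p=4(Q+1)(n_J+2)e^{-\iota}.
$$

**Lemma 4 (repeated states).** Except with probability $\frac1{4Z}+8M2^Je^{-\beta/2}$, every promoted block of the ideal run has the following properties, where $x$ is its pair and $j$ its height.

1. Every state with $P_x(g)>2^{-j}$ occurs at least twice in its training list.
2. No state with $P_x(g)<q$ occurs twice in that list.

*Proof.* At most $2^J$ states have probability above $2^{-j}$. Each is absent from a given half of the list with probability at most $e^{-\beta/2}$. Two given entries coincide at a state of probability below $q$ with probability at most $q$, and there are at most $n_J^2/2$ pairs of entries. Take a union bound over the $4M$ block numbers. ∎

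**Lemma 5 (validation lists stay accurate).** Except with probability $64M^2NAn_Je^{-\iota}$, every validation list in the ideal run is accurate for every function on which its block is tested.

*Proof.* Fix $k$. Let $\mathcal R_k$ be the ideal run with all tests of block $k$ omitted. This run does not depend on $\xi'_k$. The counts in Lemma 2 apply to it, so it plans at most $4M\cdot NAn_J$ functions. Conditionally on $\mathcal R_k$, the validation list of block $k$ is accurate for all of them, except with probability $16MNAn_Je^{-\iota}$.

The ideal run agrees with $\mathcal R_k$ up to and including the planning step at which block $k$ is discarded. Indeed, at every earlier validation step, either no block fails or the first failing block is another one, and both runs then act alike. Thus every function on which block $k$ is tested is planned in $\mathcal R_k$. Sum over $k\le4M$. ∎

**Lemma 6 (discards are few).** The probability that the properties in Lemma 4 hold and the ideal run makes $M$ discards is at most $16Q^3p$.

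*Proof.* For $|K|\le N$, define the deterministic set
$$
\mathcal C(K)=K\cup\{g:P_x(g)\ge q\text{ for some }x\in K\times\mathcal A\}.
$$
It has at most $Q$ elements. Call a possible log *regular* if every admitted state belongs to $\mathcal C(K)$ for the current $K$. Given its prefix, an entry of a regular log has at most $2NA+Q\le2Q$ possible values. So there are at most $2(2Q)^{3M}$ regular logs.

Fix a regular log with $M$ discards, and let $k_1,\dots,k_M$ be the discarded blocks in order. For each $i$, consider the model built from the training rows according to the prefix before the $i$-th discard. Let $E_i$ be the event that block $k_i$ fails (2) in this model, either on $W$ or on some $F_g$ with $g\in\mathcal C(K)$. These events are defined in terms of the rows alone. We do not condition on the run producing the fixed log.

We claim that
$$
\Pr\big(E_i\mid\text{all rows except }\xi_{k_i},\xi'_{k_i}\big)\le p. \tag{3}
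$$
Let $x$ be the pair of block $k_i$, and let $f$ be one of the at most $Q+1$ functions involved. The functions $f^u$ of Lemma 1 do not depend on this block. Also, $f$ does not depend on $\xi'_{k_i}$. Except with probability $4(n_J+2)e^{-\iota}$, the following therefore both hold:

- the training list is accurate for $f^u$ for all $u\in\{0,1/n_J,\dots,1\}$;
- the validation list is accurate for $f$.

By Lemma 1, one of these $f^u$ is within $1/n_J\le\alpha^2$ of $f$ in the supremum norm. Since $\alpha\le1$,
$$
|\hat P_xf-P_xf|\le2\alpha^2+\alpha(\sigma_x(f)+\alpha^2)+\alpha^2\le\alpha\sigma_x(f)+4\alpha^2 .
$$
It follows that
$$
|\hat P_xf-\hat P'_xf|\le2\alpha\sigma_x(f)+5\alpha^2\le2\alpha\hat\sigma'_x(f)+7\alpha^2,
$$
so the block passes on $f$. A union bound over $f$ proves (3).

A discarded block appears in no later model. Hence $E_{i+1},\dots,E_M$ do not depend on the rows of block $k_i$, and (3) gives
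$$
\Pr(E_i\cap\dots\cap E_M)\le p\,\Pr(E_{i+1}\cap\dots\cap E_M).
$$
Thus $\Pr(E_1\cap\dots\cap E_M)\le p^M$.

Under Lemma 4, every candidate lies in $\mathcal C(K)$. A run with $M$ discards then has a regular log, and all the events $E_i$ of that log occur. This has probability at most $2(8Q^3p)^M$, which is at most $16Q^3p$ whenever the claimed bound is below $1$. ∎

**Lemma 7 (validation lists are long enough).** The real run aborts because of a short validation list with probability at most $4Me^{-\iota}$.

*Proof.* Fix a block, opened at level $j$. The level does not change while the block is open. In one execution of step (3), let $X$ and $X'$ be $2^{-j}$ times the numbers of entries added to its two lists. Given the past, they are independent, identically distributed and in $[0,1]$. If $\mu$ is their mean, convexity gives
$$
\mathbb E\big[(3/2)^X(1/2)^{X'}\big]\le(1+\mu/2)(1-\mu/2)\le1 .
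$$
So $(3/2)^{\sum X}(1/2)^{\sum X'}$ is a nonnegative supermartingale.

A short list at promotion means $\sum X\ge4\beta$ and $\sum X'<2\beta$. The supermartingale is then at least $(9/8)^{2\beta}\ge e^\iota$. Apply Ville's inequality and sum over blocks. ∎

## Appendix C. From the Empirical Model to the True World

For $\lambda\in(0,1/4]$, let $\phi_\lambda^\pm(y)=y\pm\lambda y^2$. On $[0,1]$, the slope of $\phi_\lambda^+$ lies in $[1,1+2\lambda]$, and that of $\phi_\lambda^-$ lies in $[1-2\lambda,1]$.

Call a model *reliable* if, for every planned $f$, every $\lambda\in(0,1/4]$ and every allowed pair $x$ with $b(x)<1$,
$$
P_x\phi_\lambda^+(f)\ge\phi_\lambda^+(\hat P_xf)-\frac{b(x)}{32\lambda},
\qquad
P_x\phi_\lambda^-(f)\le\phi_\lambda^-(\hat P_xf)+\frac{b(x)}{32\lambda}. \tag{4}
$$

**Lemma 8.** On the event of Lemma 5, every model that passes step (2) is reliable.

*Proof.* For RESET pairs, (4) holds with equality. For another pair, write $\sigma=\sigma_x(f)$. The test (2) and the accuracy of the validation list give
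$$
|\hat P_xf-P_xf|\le3\alpha\sigma+10\alpha^2. \tag{5}
$$
Since $\alpha^2=b(x)/500$ and $\lambda\le1/4$,
$$
2|\hat P_xf-P_xf|\le\lambda\sigma^2+\frac{14\alpha^2}{\lambda}\le\lambda\sigma^2+\frac{b(x)}{32\lambda}.
$$
Now use the identity $P_x\phi_\lambda^\pm(f)=\phi_\lambda^\pm(P_xf)\pm\lambda\sigma^2$ and the fact that both maps are $2$-Lipschitz on $[0,1]$. ∎

**Lemma 9 (excursions are short).** In a reliable model with $W(s_0)>\rho$, the expected remaining length of an excursion is at most $12/\rho$, from any point of the excursion.

*Proof.* The RESET action gives $W(s)\ge W(s_0)-\rho>0$ at every state. So the pair $x$ played at $s$ satisfies
$$
W(s)+\rho=b(x)+(1-b(x))\hat P_xW\le1 .
$$
Put $\phi=\phi^+_{1/4}$. If $b(x)<1$, then (4) gives
$$
\phi(W(s))+\rho\le\phi(W(s)+\rho)\le\phi(\hat P_xW)+\tfrac32b(x)\le P_x\phi(W)+2b(x).
$$
If $b(x)=1$, the outer inequality still holds, because $\phi\le5/4$ on $[0,1]$.

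At level $J$ we have $2b(x)\le\rho/2$. The values $b(x)$ at the other steps of the excursion sum to less than $2$. Let $\nu$ be the number of steps left before the closing RESET. Summing the inequality up to time $\nu\wedge t$ gives $\frac\rho2\mathbb E[\nu\wedge t]\le\frac54+4$. Let $t\to\infty$ and add the closing step. ∎

**Lemma 10 (certificate).** In a reliable model with $W(s_0)\le\rho$, the bounded nonnegative function $\Psi=\phi^-_{1/4}(W)/(4\kappa)$ has the following properties.

1. $\Psi(s_0)\le\kappa/B$.
2. $\Psi\ge2$ at every unsafe state.
3. Every allowed pair $x=(s,a)$ at a safe state has $b(x)<1$ and
$$
P_x\Psi\le\Psi(s)+\frac\kappa B-\frac{b(x)}{32\kappa}. \tag{6}
$$

*Proof.* Put $\phi=\phi^-_{1/4}$. The first two claims follow from $\rho/(4\kappa)=\kappa/B$, $\phi(1/4)=15/64$ and $\kappa\le1/40$.

At a safe state, (1) gives
$$
\tfrac12\ge W(s)+\rho\ge b(x)+(1-b(x))\hat P_xW .
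$$
Both $b(x)$ and $\hat P_xW$ are therefore at most $1/2$, and $W(s)+\rho\ge\hat P_xW+b(x)/2$. By the slope bounds and (4),
$$
\phi(W(s))+\rho\ge\phi(\hat P_xW)+\frac{b(x)}4\ge P_x\phi(W)+\frac{b(x)}8 .
$$
Divide by $4\kappa$. ∎

**Lemma 11 (hitting times).** Consider a reliable model with $W(s_0)\le\rho$, and let $g\ne s_0$.

(a) If $F_g$ is planned, then $\hat\tau(g)\le(1+5\kappa)\tau_K(g)$.

(b) If $F_g$ is planned and $\hat\tau(g)\le2L$, then $\tau^{\pi_g}(g)\le(1+5\kappa)\hat\tau(g)$.

(c) If the properties in Lemma 4 hold and $g\notin K$ is not a candidate, then $\tau_K(g)>L$.

*Proof.* Write $F=F_g$, $\hat\tau=\hat\tau(g)$ and $\phi^\pm=\phi^\pm_\kappa$. Equation (1) gives $F(s_0)\le1-1/B$, so $\hat\tau\ge1$.

(a) Put $U=\phi^-(F)+\Psi$. Every allowed pair $x$ at a safe state $s\ne g$ has $\hat P_xF\le F(s)+1/B$. Adding (4) and (6) gives
$$
P_xU\le U(s)+\frac{1+\kappa}B .
$$
At $g$ and at unsafe states, $U\ge\phi^-(1)$. Take any confined policy $\pi$ with $\tau^\pi(g)<\infty$, and stop it when it first meets $g$ or an unsafe state. Since $U$ is bounded, optional stopping gives
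$$
(1+\kappa)\tau^\pi(g)\ge B\big(\phi^-(1)-U(s_0)\big)\ge(1-2\kappa)\hat\tau-\kappa\ge(1-3\kappa)\hat\tau .
$$
The claim follows because $(1+\kappa)/(1-3\kappa)\le1+5\kappa$.

(b) Here $F(s_0)\ge1/2$, so RESET gives $F\ge1/4$ everywhere. Hence the pair $x$ played by $\pi_g$ at a safe state $s\ne g$ has $\hat P_xF=F(s)+1/B$. For $U=\phi^+(F)-\Psi$, inequalities (4) and (6) give
$$
P_xU\ge U(s)+\frac{1-\kappa}B .
$$
This also holds at an unsafe state $s$, where $\pi_g$ resets, because $U(s)\le-1/2$ and $U(s_0)\ge0$. Since $U\le\phi^+(1)$, summing up to the hitting time truncated at $t$, and letting $t\to\infty$, gives
$$
(1-\kappa)\tau^{\pi_g}(g)\le B\big(\phi^+(1)-U(s_0)\big)\le(1+2\kappa)\hat\tau+\kappa\le(1+3\kappa)\hat\tau .
$$
Finally, $(1+3\kappa)/(1-\kappa)\le1+5\kappa$.

(c) By Lemma 4, $P_x(g)\le b(x)$ for every allowed pair. Put $U=\Psi+\mathbf 1_{\{g\}}$. Since $32\kappa\le1$, inequality (6) gives $P_xU\le U(s)+\kappa/B$ at safe states $s\ne g$. At $g$ and at unsafe states, $U\ge1$. Stopping as in (a) gives $\tau_K(g)\ge B/\kappa-1>L$. ∎

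## Appendix D. Proofs of Theorem 1, Corollary 1 and Theorem 4

**Proof of Theorem 1.**

*Length of a phase.* Cut time into stretches of $\lceil24/\rho\rceil$ steps. Call a stretch successful if an excursion ends in it, or the phase is already over, or the excursion at its start uses an unreliable model. By Lemma 9 and Markov's inequality, each stretch is successful with conditional probability at least $1/2$. By Azuma's inequality, more than $40M\beta$ of the first $160M\beta$ stretches are successful, except with probability $e^{-20M\beta}$.

On the event of Lemma 5, every excursion uses a reliable model. By Lemma 2, at most $40M\beta$ excursions end. The phase is therefore over within
$$
160M\beta\lceil24/\rho\rceil=O\!\left(\frac{LNA}{\epsilon^2}J\iota\right) \tag{7}
$$
steps.

*Failure probability.* The quantities $M$, $n_J$ and $Q$ are bounded by fixed powers of $Z\iota$. The exceptional probabilities of Lemmas 4–7 and of the preceding paragraph thus sum to at most $\frac1{4Z}+(Z\iota)^{c_0}e^{-\iota}$, where $c_0$ is absolute and does not depend on $C$. For $C$ large enough, this is at most $1/Z\le\delta/N$.

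Summing over $N=2,4,\dots$, with probability at least $1-\delta$ no phase has an exceptional outcome. We work on this event. In particular, the algorithm never aborts.

*Admitted states are discoverable.* If $g$ qualifies for admission, then Lemma 11(b) gives
$$
\tau_K(g)\le(1+5\kappa)^2L\le(1+\epsilon)L. \tag{8}
$$
By (D1) and induction, $K\cup\{g\}\subseteq\mathcal S^\to_{(1+\epsilon)L}$. So a phase with $N\ge S$ cannot exceed its capacity, and the algorithm stops in a phase with $N\le2S$. Summing (7) over the phases, with $J=O(\log(2L/\epsilon))$, gives the stated number of steps.

*No discoverable state is missed.* At termination, Lemma 11(a) gives $\tau_K(g)>L$ for every candidate. Lemma 11(c) gives the same for every other state outside $K$. By (D2), $\mathcal S_L^\to\subseteq K$.

*The routes are near-optimal.* The case $g=s_0$ is trivial. For any other $g\in K$, inequality (8) still holds for the final $K$. Lemma 11(a) gives $\hat\tau(g)\le(1+5\kappa)^3L\le2L$. Parts (a) and (b) together now give
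$$
\tau^{\pi_g}(g)\le(1+5\kappa)^2\tau_K(g)\le(1+5\kappa)^4L .
$$
Since $(1+\epsilon/8)^4\le1+\epsilon$, the output is an $(L,\epsilon)$-chart. ∎

**Proof of Corollary 1.** Run VDE-GA with $\epsilon=1$ and radii $\ell=1,2,4,\dots$, using confidence $\delta/(2\ell)$. All runs succeed with probability at least $1-\delta$. The run with $L\le\ell<2L$ outputs a set containing $\mathcal S_L^\to$, and each state of that set has been visited. Summing Theorem 1 up to this run gives the bound.

For the last claim, fix a path of positive probability from $s_0$ to $g$. Following it, and resetting upon any deviation, reaches each of its states in finite expected time through the earlier ones. ∎

**Proof of Theorem 4.** By Lemma 2, a phase plans at most $(3M+1)NAn_J$ functions. Each is constant outside $K\cup\{g\}$. Being the unique fixed point of a monotone map, it is also the least function that dominates the right-hand side of (1). It is therefore the solution of a linear program with at most $N+2$ variables and $O(NA)$ constraints. The tests take time polynomial in the list lengths, and at most one state is stored per step. Finally, $N\le2S$. ∎

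## Appendix E. Proof of Theorem 2

Put $m=\lfloor S/4\rfloor$ and $d=\lceil\log_{A-1}m\rceil\le L/2$. Take the first $m$ leaves of a complete $(A-1)$-ary tree of depth $d$, together with their ancestors. The root is $s_0$. At an inner node, each action other than RESET moves to the corresponding child, or stays put if that child is absent. Add a state $g$ that can be left only by RESET. There are at most $2m+d+1\le S$ states.

Let $u_1=1/(L-d)\le2/L$ and $u_0=u_1/(1+3\epsilon)$. In the world $P^0$, every action other than RESET at a leaf leads to $g$ with probability $u_0$, and otherwise stays put. For each of these $m(A-1)$ pairs $x$, the world $P^x$ raises this probability to $u_1$ at $x$ alone.

In $P^x$, the state $g$ belongs to $\mathcal S_L^\to$, because $d+1/u_1=L$. In $P^0$, every policy needs at least $d+1/u_0\ge(1+1.5\epsilon)L$ expected steps to reach $g$. So the event that the algorithm stops within $n$ steps with $g\in K$ has probability at most $\delta$ in $P^0$, and at least $1-\delta$ in $P^x$.

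Let $N_x$ count the uses of $x$ in the first $n$ steps, and let $\mathrm{kl}$ be the binary relative entropy. The chain rule and data processing give
$$
\mathbb E^0[N_x]\,\mathrm{kl}(u_0,u_1)\ge\mathrm{kl}(\delta,1-\delta)\ge\tfrac14\log(1/\delta).
$$
Moreover,
$$
\mathrm{kl}(u_0,u_1)\le\frac{(u_1-u_0)^2}{u_1(1-u_1)}\le\frac{36\epsilon^2}L .
$$
Sum over $x$, and use $\sum_xN_x\le n$, $m\ge S/8$ and $A-1\ge2A/3$. ∎

## Appendix F. Proof of Theorem 3

We turn the EMDP into a world. Its states are the positions, together with a deterministic corridor that leads from a new state $s_0$ to $z_1$ in $3H$ steps. Actions at time step $H$ lead to $s_0$. We add a RESET action, simulated by finishing the current episode arbitrarily. A run of $n$ steps in this world uses at most $n/(3H)$ episodes.

**Part (a).** Let $K$ consist of the corridor and finitely many positions. Under a confined policy, each attempt to reach a position $z$ takes at least $3H$ steps and succeeds with conditional probability at most $p_K(z)$. An optimal attempt takes at most $4H$ steps, including the return to $s_0$. Hence
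$$
\frac{3H}{p_K(z)}\le\tau_K(z)\le\frac{4H}{p_K(z)} .
$$
Take $L=4H/\eta$ and $\epsilon=1/2$. By induction along the defining sequences, $\mathcal S_L^\to$ contains the corridor and $\mathcal D_\eta$, while every position in $\mathcal S^\to_{3L/2}$ belongs to $\mathcal D_{\eta/2}$.

Theorem 1, with confidence $\delta/2$, therefore finds a set $K$ of positions with $\mathcal D_\eta\subseteq K\subseteq\mathcal D_{\eta/2}$ in $\tilde O(HSA/\eta)$ episodes. Each of these episodes contributes at most $H$ to the regret.

Now send every position outside $K$ to an absorbing state with zero reward. The resulting EMDP has at most $S+1$ states and optimal value $V_K^*\ge V^*_{\mathcal D_\eta}$. Every policy earns at least as much in the original EMDP as in this one. Run on it the algorithm of Zhang et al. [17, Theorem 1], with confidence $\delta/2$. In any EMDP with $S'$ states and episode rewards in $[0,H]$, that algorithm has regret
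$$
O\Big(\sqrt{H^3S'AT\log^5(S'AHT/\delta')}\Big)
$$
with probability at least $1-\delta'$. This proves (a).

**Part (b).** Run one phase with $L=4H$, starting from the corridor and $K$, and with $N$ equal to the size of this set. Plan only $W$, and stop on reaching step (4). Lemmas 1–10 and the bound (7) hold unchanged. Except with probability $1/Z\le\delta/2$, the phase uses $\tilde O((|K|+H)A/\epsilon^2)$ episodes and ends with the certificate $\Psi$ of Lemma 10.

Let $r$ be the revealed reward divided by $H$. Plan by backward induction on the *validation* lists of the final top blocks:
$$
f(z)=\max_{a\ne\mathrm{RESET}}\big[r(z,a)+\hat P'_{z,a}f\big]\quad(z\in K),\qquad f=0\text{ elsewhere}.
$$
At level $0$, take $\hat P'$ to be the point mass at $s_0$. Then $0\le f\le1$. Output a policy $\pi$ that maximises on $K$ and is arbitrary elsewhere.

Suppose block $k$ is finally on top, at time step $h$. It was never discarded, so the ideal run equals the run $\mathcal R_k$ of Lemma 5. The restriction of $f$ to step $h+1$ is computed from $\mathcal R_k$ and the validation rows of other blocks. The function so computed is independent of $\xi'_k$.

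Hence all final validation lists are accurate for $f$, except with probability $16Me^{-\iota}\le\delta/2$. Accuracy implies (5), and therefore (4), with $\hat P'$ in place of $\hat P$.

By induction along the corridor, (6) gives $\Psi(z_1)\le(3H+1)\kappa/B\le\kappa/4$. Put $U^-=\phi_\kappa^-(f)+\Psi$ and $U^+=\phi_\kappa^+(f)-\Psi$. At a safe position $z\in K$, inequalities (4) and (6) give
$$
(1-2\kappa)r(x)+P_xU^-\le U^-(z)+\kappa/B\qquad\text{for every ordinary pair }x=(z,a),
$$
$$
(1+2\kappa)r(x)+P_xU^+\ge U^+(z)-\kappa/B\qquad\text{for the pair }x\text{ played by }\pi .
$$
Sum each inequality until the episode ends, leaves $K$ or reaches an unsafe position. At that moment $U^+\le0$, while $U^-$ is at least the normalised reward that can still be collected before leaving $K$. There are at most $H$ terms, and $H\kappa/B=\kappa/16$. Therefore
$$
(1-2\kappa)\frac{V_K^*}H\le f(z_1)+\frac\kappa2,
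\qquad
(1+2\kappa)\frac{V^\pi}H\ge f(z_1)-\frac\kappa2 .
$$
Both values are at most $H$, so $V_K^*-V^\pi\le5\kappa H\le\epsilon H$. ∎
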